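# How Far Does Missing Data Shrink the Sample? Rare Events in Missingness Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many complete records $n$ incomplete records are worth when the joint distribution is recoverable. For missingness graphs without latent variables or edges between missingness mechanisms, the worst-case answer is of order either $n$ or $\sqrt n$. A graphical criterion, checkable in polynomial time, decides which. In the second case an event that was never observed cannot be certified to have probability below order $1/\sqrt n$, even if the data are in fact missing completely at random at an arbitrarily low rate. When the graph on the measured variables has no v-structure, the first case holds exactly when an admissible deletion order exists. Latent variables break the dichotomy: each of the orders $n^{4/5},n^{6/7},n^{8/9},\dots$ occurs.

## 1 Introduction

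Many studies aim to show that something is rare, such as a side effect, a defect or an illegal practice. With complete data the "rule of three" applies: an event absent from $n$ records has probability at most $3/n$, with 95% confidence [7]. With incomplete data one expects to lose a constant factor, provided the missingness process allows the distribution to be recovered at all.

Mohan, Pearl and Tian [13] introduced missingness graphs to decide when recovery is possible. One of their methods deletes incomplete cases variable by variable, in an *admissible order*. Their Example 5 is a deadlock in which no order works, and they resolve it by a second method, which divides by response probabilities. Both methods are consistent, and the authors leave aside how much the sample shrinks. We show that the two situations differ sharply in this respect. An admissible order costs a constant factor, whereas the deadlock costs a square root, whichever procedure is used.

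### 1.1 Existing Work on Recovery and Its Precision

Later work has widened the class of distributions known to be recoverable [16, 2] and has characterized recoverability of the full law [14]. Root-$n$ estimators have been developed under positivity conditions on the response probabilities [12, 6]. These guarantees concern a fixed distribution and do not separate the two situations above. Slower rates are known when the true response probabilities approach zero [8]. Ma et al. [11] give minimax rates under contamination by unrestricted missingness, where the target is not identified.

In our setting the target is identified and the true response probabilities may be close to one. The analyst, however, assumes only the graph and the positivity condition of [13]. She has no numerical lower bound on the response probability of a kind of unit she has never seen. Our question is which graphs allow the data to make up for that missing assumption. We know of no earlier treatment of it.

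The general tools are standard. Measuring difficulty by a Hellinger modulus is due to Donoho and Liu [5]. Cai and Low [3] use a modulus between a small and a large class to study adaptive confidence intervals. Our contribution is to compute the order of such a modulus from the graph.

Section 2 defines the *shrinkage exponent* of a graph. Section 3 determines it in the absence of latent variables, relates it to deletion orders, and exhibits the intermediate exponents. Section 4 concludes.

## 2 Missingness Graphs and the Worth of a Record

### 2.1 Missingness Graphs

An *m-graph* $G$ [13] is a DAG on measured variables $V=V_o\cup V_m$, latent variables $U$, and a binary mechanism $R_i$ for each $i\in V_m$. No mechanism is a parent of a variable in $V\cup U$. A *record* shows $V_o$, all mechanisms, and those $i\in V_m$ with $R_i=0$. We leave the proxy variables implicit, and write $R_T$ for the mechanisms of $T\cap V_m$. All state spaces are finite.

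A *model* $\theta$ is a choice of conditional probability tables with $P(V=v,R=0)>0$ for every joint value, or *cell*, $v$. We write $p$ for its law of $V$ and $o$ for its law of a record. Primes refer to a second model $\theta'$. The symbol $v_T$ also denotes the event $\{T=v_T\}$. A model has *overlap* $c\in(0,1)$ if $P(R=0\mid v)\ge c$ for all $v$. It is *MCAR* if $R$ is independent of $V\cup U$.

We call $G$ *simple* if the parent set $N_i$ of every $R_i$ lies in $V\setminus\{i\}$. These are exactly the graphs shown to be recoverable by Theorem 2 of [13]. Writing $a_i(x)=P(R_i=0\mid N_i=x)$, and $o(v)$ for the probability of the complete record $v$, we have

$$p(v)=\frac{o(v)}{\prod_i a_i(v_{N_i})},\qquad a_i(x)=P(R_i=0\mid N_i=x,\;R_{N_i}=0).\tag{1}$$

The *family* $Fa(k)$ consists of $k$ and its parents $Pa(k)$. The set $An(T)$ consists of $T$ and its ancestors, and $A$ is *ancestral* if $An(A)=A$. The *moral graph* of an ancestral set $A$ joins two nodes when both belong to the family of some member of $A$. Separation in this graph implies d-separation, and hence conditional independence [9].

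### 2.2 The Shrinkage Exponent

Let $h(q,q')=\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$ be the squared Hellinger distance. The number of independent draws needed to tell $q$ from $q'$ is of order $1/h(q,q')$ [10]. Merging outcomes cannot increase $h$. In particular, for every event $A$,

$$\bigl|\sqrt{q(A)}-\sqrt{q'(A)}\bigr|\le\sqrt{h(q,q')}.\tag{2}$$

Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $G$, the state spaces and $c$.

**Definition 1** (Shrinkage exponent). *An m-graph has exponent $\alpha\in(0,1]$ if the following two statements hold.*

1. *For all state spaces and all $c$, every model $\theta$ with overlap $c$ and every model $\theta'$ satisfy $h(p,p')\lesssim h(o,o')^{\alpha}$.*
2. *There are state spaces and an event $E$ such that, for every $c$ and all small $D>0$, some MCAR model $\theta$ with overlap $c$ and some model $\theta'$ satisfy*
$$h(o,o')\le D,\qquad p(E)\le D^2,\qquad p'(E)\gtrsim D^{\alpha}.$$

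Here $\theta$ is the truth and $\theta'$ is a rival explanation. By part 1, any rival that $N$ complete records would refute is refuted by $O(N^{1/\alpha})$ incomplete ones. By part 2 and (2), this cannot be improved. In this sense $n$ incomplete records are worth $n^\alpha$ complete ones. The exponent also gives the correct form of the rule of three.

**Proposition 1.** *Let $G$ have exponent $\alpha$. Consider 95% upper confidence limits for $p(E)$, based on $n$ independent records and valid in every model of $G$.*

*(a) For every event $E$ there is such a limit which, in every model with overlap $c$, is at most $2p(E)+O(n^{-\alpha})$ with probability at least $0.95$.*

*(b) For suitable state spaces and $E$, every $c$ and all large $n$, there is an MCAR model with overlap $c$ and $p(E)\le n^{-2}$ in which every such limit is $\gtrsim n^{-\alpha}$ with probability at least $0.9$.*

*Proof:* See Appendix 5.1.

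When verifying part 2 we may use tables with zero entries. All quantities involved are continuous in the tables, so a sufficiently small perturbation restores positivity. Our MCAR models will always have independent mechanisms with response probability $a=c^{1/|V_m|}<1$.

Part 2 always holds with $\alpha=1$. Let all variables be constant under $\theta$, and let one of them take a second value with probability $D/4$ under $\theta'$, keeping the same mechanisms.

## 3 Shrinkage

**Example 1.** *Let $X\to Y$ be two yes/no questions. One million forms are returned. Each question is skipped 10% of the time, independently, and nobody answers yes. How many respondents might have answered yes to both?*

*Suppose the only edge into a mechanism is $X\to R_Y$. Then $X$ is missing completely at random, and the rule of three gives about three respondents.*

*Now add $Y\to R_X$, which gives the deadlock of [13]. The joint distribution is still recoverable by (1). But a respondent with two yes answers may now skip each question because of the other. A group of 100 such people raises the expected 10,000 blank forms by only one standard deviation, so it cannot be excluded.*

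We first show that no simple graph is worse than this. Fix a simple graph, a model $\theta$ with overlap $c$, and any model $\theta'$. Put

$$D=h(o,o'),\qquad \tau=64D/c^3,\qquad L=\{v:p(v)\le\tau\},\qquad \delta=p'(L).$$

Cells in $L$ are *light*, and the others are *heavy*.

**Lemma 1.** *(a) If $a_i'(x)<c/2$, then $p(N_i=x)\le\tau$.*

*(b) For heavy $v$, the ratios $p'(v)/p(v)$ and $a'_i(v_{N_i})/a_i(v_{N_i})$ are $1+O(\sqrt{D/p(v)})$.*

*(c) We have $h(p,p')\lesssim D+\delta$, and every event $E$ satisfies*

$$p'(E)=p(E)+p'(E\cap L)+O\bigl(\sqrt{p(E)D}\bigr).\tag{3}$$

*Proof.* Let $A=\{N_i=x,R_{N_i}=0\}$ and $B=A\cap\{R_i=0\}$. By (1), $a_i(x)=o(B)/o(A)$, and likewise for $\theta'$. Hence

$$\sqrt{o(A)}\Bigl(\sqrt{a_i(x)}-\sqrt{a_i'(x)}\Bigr)=\Bigl(\sqrt{o(B)}-\sqrt{o'(B)}\Bigr)+\sqrt{a_i'(x)}\Bigl(\sqrt{o'(A)}-\sqrt{o(A)}\Bigr).\tag{4}$$

Since $o(A)\ge c\,p(N_i=x)$, inequality (2) gives

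$$|a_i(x)-a_i'(x)|\le4\sqrt{\frac{D}{c\,p(N_i=x)}}.$$

As $a_i(x)\ge c$, this proves (a) and the claim about $a_i'/a_i$ in (b).

For heavy $v$ we have $a_i'(v_{N_i})\ge c/2$ by (a). Also $o'(v)/o(v)=1+O(\sqrt{D/p(v)})$, by (2) and $o(v)\ge c\,p(v)$. The rest of (b) now follows from (1).

For (c), the heavy cells contribute $O(D)$ to $h(p,p')$ by (b), and the light cells contribute at most $p(L)+\delta$. To obtain (3), sum (b) over the heavy cells of $E$ and use $p(E\cap L)\lesssim\min\{p(E),D\}\le\sqrt{p(E)D}$. ∎

**Theorem 1.** *Every simple m-graph satisfies part 1 of Definition 1 with $\alpha=1/2$.*

*Proof.* Applying (3) to the whole space gives $\delta\lesssim\sqrt D$. Now use Lemma 1(c) and $D\le2$. ∎

The exponent therefore depends on how much mass a rival can place on light cells. The next lemma says that such mass goes unnoticed only when its visible part is much more common than the mass itself. For a cell $v$, let

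$$S(v)=\{i\in V_m: a_i'(v_{N_i})<c/2\}.$$

**Lemma 2.** *If $v$ is light and $T=V\setminus S(v)$, then $p'(v)\lesssim\sqrt{p(v_T)D}+D$.*

*Proof.* Let $A=\{T=v_T,R_T=0\}$. Then

$$o(A)=\sum_{w:\,w_T=v_T}p(w)\prod_{i\in T\cap V_m}a_i(w_{N_i}),$$

and likewise for $\theta'$. By Lemma 1(b), the heavy terms of the two sums differ by $O(\sqrt{p(v_T)D})$ in total. The light terms of $o(A)$ obey the same bound. The light terms of $o'(A)$ are nonnegative, and the term $w=v$ is at least $(c/2)^{|V|}p'(v)$. Finally, $o'(A)-o(A)\le2\sqrt{p(v_T)D}+D$ by (2). ∎

If the rival also has overlap $c$, then $S(v)$ is empty and Lemma 2 gives $\delta\lesssim D$. Any exponent below one is thus the price of not assuming a numerical overlap bound.

### 3.1 Conditions for Linear Shrinkage

**Definition 2** (Hideout). *Let $G$ be simple, with no latent variables. A hideout is a pair $(k,S)$, with $k\in V$ and $\emptyset\ne S\subseteq V_m$, such that for every $i\in S$:*

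1. *$k\in An(N_i)$, and*
2. *the moral graph of $An(N_i)$ contains a path from $Fa(k)$ to $N_i$ all of whose nodes lie in $S$.*

*The path may consist of a single node.*

Informally, news of a rare event at $k$ can reach the mechanism of every variable in $S$ while leaving no trace outside $S$. The deadlock in Example 1 has the hideout $(X,\{X,Y\})$.

**Example 2.** *Let $X\to Z\leftarrow Y$ with $Z$ fully observed, and let $X\to R_Y$ and $Y\to R_X$. There is no hideout, since the two mechanisms have no common ancestor. Now add $Z\to R_X$. The moral graph of $An(N_X)$ acquires the edge $X-Y$, and $(X,\{X,Y\})$ becomes a hideout. An edge from a fully observed variable can therefore create one.*

**Theorem 2** (Dichotomy). *Let $G$ be a simple m-graph with no latent variables. If $G$ has no hideout, its exponent is $1$. If $G$ has a hideout, its exponent is $1/2$. Which case holds can be decided in polynomial time.*

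*Proof.* **(No hideout.)** Suppose that $h(p,p')\lesssim D$ fails for some state spaces and some $c$. We shall find a hideout.

By Lemma 1(c) there is a sequence of pairs $(\theta,\theta')$ with $\delta/D\to\infty$. Let $v$ be a light cell maximizing $p'(v)$, so that $\delta\lesssim p'(v)\le\delta$. There are finitely many events, so after passing to a subsequence we may assume that:

- $L$, $v$ and $S=S(v)$ are constant;
- all conditional probabilities under $p'$ converge;
- for every nonempty event $E$, both $p'(E)/\delta$ and $\rho(E)=p'(E)/p(E)$ converge in $[0,\infty]$.

Call $E$ *large* if $p'(E)/\delta\to\infty$, and *small* otherwise. Since $D=o(\delta)$, equation (3) shows that $E$ is large exactly when $p(E)/\delta\to\infty$. We claim that

$$E\text{ large}\ \Longrightarrow\ \rho(E)\to1,\qquad\qquad E\text{ small and }v\in E\ \Longrightarrow\ \lim\rho(E)>1.\tag{5}$$

The first implication follows on dividing (3) by $p(E)$. For the second, (3) gives $p(E)=O(\delta)$. The error term in (3) is then $o(\delta)$, so $p'(E)-p(E)\ge p'(v)-o(\delta)$. This is eventually at least a fixed multiple of $p(E)$.

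*Step 1: finding $k$.* Let $q_j=p'(v_j\mid v_{Pa(j)})$ and $J=\{j\in V:q_j\to0\}$. For ancestral $A\subseteq V$,

$$p'(v_A)=p'(v)\Big/\prod_{j\notin A}q_j.$$

Hence $v_A$ is small exactly when $J\subseteq A$. The whole space has $\rho=1$ and so is large by (5). Taking $A=\emptyset$, we conclude that $J\neq\emptyset$.

Let $k$ be the last element of $J$ in a topological order, and let $A_0=An(J)$. Then $A_0\setminus\{k\}$ is ancestral, $v_{A_0}$ is small, and $v_{A_0\setminus\{k\}}$ is large. Both models factorize along $G$, so

$$\frac{\rho(v_{Fa(k)})}{\rho(v_{Pa(k)})}=\frac{p'(v_k\mid v_{Pa(k)})}{p(v_k\mid v_{Pa(k)})}=\frac{\rho(v_{A_0})}{\rho(v_{A_0\setminus\{k\}})}.$$

By (5), the right side has a limit greater than one. If $v_{Fa(k)}$ were large, then $v_{Pa(k)}$ would be large too, and the left side would tend to one. Therefore $v_{Fa(k)}$ is small.

*Step 2: finding the paths.* Lemma 2 gives $p(v_{V\setminus S})\gtrsim\delta^2/D$ eventually. So $v_{V\setminus S}$ is large, and in particular $S\neq\emptyset$.

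Fix $i\in S$ and put $A=An(N_i)$. By Lemma 1(a), $v_{N_i}$ is small. Hence $v_A$ is small, and $k\in J\subseteq A$.

Restrict the moral graph of $A$ to $A\cap S$. Its connected components $C$ are mutually independent under $p'$ given $v_{A\setminus S}$. Put $t_C=p'(v_C\mid v_{A\setminus S})$. Since $v_{A\setminus S}$ is large,

$$\prod_Ct_C=\frac{p'(v_A)}{p'(v_{A\setminus S})}\to0.$$

Thus $t_C\to0$ for some $C$. For this component $p'(v_{A\setminus C})=p'(v_A)/t_C\ge p'(v)/t_C$, so $v_{A\setminus C}$ is large.

Both $v_{Fa(k)}$ and $v_{N_i}$ are small, so neither $Fa(k)$ nor $N_i$ is contained in $A\setminus C$. The connected set $C\subseteq S$ therefore meets both. Hence $(k,S)$ is a hideout.

**(Hideout.)** By Theorem 1, only part 2 of Definition 1 needs proof. Given a hideout $(k,S)$, we construct two laws $p_0,p_1$ of $V$ such that:

- (i) both factorize along $G$, and they differ only in the table of $k$;
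- (ii) they have the same marginal on $V\setminus S$;
- (iii) for each $i\in S$, their marginals on $N_i$ have disjoint supports.

We use parities, a device familiar from proofs of non-identifiability [15]. Each variable is a vector of bits. Fix $\sigma\in\{0,1\}$ and $i\in S$, and let $s_0,\dots,s_m$ be the path in Definition 2, with $s_0\in Fa(k)$ and $s_m\in N_i$. Put $f_0=k$. For $l\ge1$ choose $f_l\in An(N_i)$ whose family contains $s_{l-1}$ and $s_l$.

Each $s_l$ draws and stores a fresh fair bit $b_l$. The node $f_0$ stores $y_0=\sigma\oplus b_0$, and for $l\ge1$ the node $f_l$ stores $y_l=b_{l-1}\oplus b_l$. Each $y_l$ is copied along a directed path from $f_l$ to $N_i$.

The variables in $N_i$ now determine $y_0\oplus\dots\oplus y_m\oplus b_m=\sigma$. Variables outside $S$ store only bits $y_l$, and these are independent and fair for either value of $\sigma$. Carry out this construction for every $i\in S$, with separate coordinates and independent bits $b_l$. Variables that store nothing are constant. The resulting laws $p_\sigma$ satisfy (i)–(iii).

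Let $\theta$ be the MCAR model with $p=p_0$. Let $\theta'$ have $p'=(1-\varepsilon)p_0+\varepsilon p_1$, which factorizes along $G$ by (i). Set $a_i'(x)=0$ if $i\in S$ and $p_0(N_i=x)=0$, and set $a_i'(x)=a$ otherwise. Then $o'=(1-\varepsilon)o+\varepsilon\nu$ for a law $\nu$ that does not depend on $\varepsilon$.

By (iii), all of $S$ is missing under $\nu$. By (ii) and $0<a<1$, the support of $\nu$ lies in that of $o$. Therefore

$$h(o,o')\le\sum_{z:\,o(z)>0}\frac{(o'(z)-o(z))^2}{o(z)}=O(\varepsilon^2).$$

The support $E$ of $p_1$ has $p(E)=0$ and $p'(E)=\varepsilon$. Take $\varepsilon$ to be a small multiple of $\sqrt D$.

**(Decision.)** For each $k$, start from $S=V_m$ and repeatedly remove any $i$ that violates Definition 2. The conditions are monotone in $S$, so no member of a hideout with source $k$ is ever removed. A hideout exists exactly when some run ends with $S\ne\emptyset$. This takes $O(|V|^3)$ graph searches. ∎

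### 3.2 Admissible Deletion Orders

List $V$ as $Y_1,\dots,Y_d$. Let $B_j$ be a minimal set of predecessors of $Y_j$ that d-separates it from its other predecessors. The order is *admissible* if, for every $j$, the set $B_j$ also d-separates $Y_j$ from $R_{B_j\cup\{Y_j\}}$. This is the condition in Theorem 4 of [13], with the variables listed in the order of deletion. A *v-structure* is a measured variable with two nonadjacent parents.

**Theorem 3.** *(a) Every m-graph with an admissible order has exponent $1$. More precisely, whatever the state spaces, $h(p,p')\le(4d^2/c)\,h(o,o')$ whenever $\theta$ has overlap $c$.*

*(b) Let $G$ be simple, with no latent variables and no v-structure. Then $G$ has exponent $1$ if and only if it has an admissible order, and such an order can be found in polynomial time.*

*Proof:* See Appendix 5.2.

Admissibility was introduced as a sufficient condition for one estimation method. Part (b) shows that, in this class, it is necessary for *any* method to retain a constant fraction of the sample. The proof also replaces the search heuristics of [13] by an exact algorithm for this class.

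**Corollary 1.** *Let $G$ be simple, with no latent variables and a complete DAG on $V$, so that $p$ is unrestricted. Draw an arc from $j$ to $i$ whenever $j\in N_i$. The exponent is $1$ if these arcs form no directed cycle, and $1/2$ otherwise.*

*Proof.* In a hideout every $i\in S$ has $N_i\cap S\neq\emptyset$, so $S$ contains a cycle. Conversely, the nodes of a cycle form a hideout whose source is their first member in the DAG. ∎

With v-structures, an admissible order is no longer necessary.

**Example 3.** *Let $M\leftarrow X\to Z\leftarrow Y$, with $Z$ fully observed, $N_M=\{Z\}$, $N_X=\{M,Y\}$ and $N_Y=\{X\}$.*

*A hideout would need $S=\{X,Y\}$ and $k=X$. But $Y$ is isolated in the moral graph of $An(N_X)$, so there is none, and the exponent is $1$.*

*In an admissible order, the predecessors of each partially observed variable d-separate it from its own mechanism. This forces $M$ before $X$, and then $Z$ before $M$. If $Y$ follows $Z$, the earlier of $X$ and $Y$ is connected to its mechanism through the collider $Z$. If $Y$ precedes $Z$, the condition at $Z$ fails along $Z\leftarrow X\to R_Y$. So no order is admissible.*

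### 3.3 Shrinkage with Latent Variables

Simple graphs may have latent parents of measured variables, and then the gap between $1/2$ and $1$ is no longer empty.

For $m\ge2$, let $G_m$ have fully observed variables $Z_1,\dots,Z_m$, partially observed variables $X_1,\dots,X_m$ with mechanisms $R_1,\dots,R_m$, and latent roots $W,U_1,\dots,U_m$. With indices taken modulo $m$, its edges are

$$W\to Z_i\leftarrow U_i\to X_i,\qquad Z_l\to X_i\ \ (l\ne i),\qquad X_{i+1}\to R_i.$$

**Theorem 4.** *The simple m-graph $G_m$ has exponent $2m/(2m+1)$.*

*Proof.* Part 1 of Definition 1 is proved in Appendix 5.3. For part 2, take all variables binary. Under $\theta'$, let each $U_i$ equal $1$ with probability $\varepsilon$, and let $W$ equal $1$ with probability $\mu=\varepsilon^{m-1/2}$. Put

$$Z_i=U_i\vee W,\qquad X_i=U_i\wedge\bigwedge_{l\ne i}Z_l,\qquad a_i'(0)=a,\qquad a_i'(1)=0.$$

Let $\theta$ be the MCAR model with the same law of $Z$ and with all $X_i=0$. The event $E=\{X_1=\dots=X_m=1\}$ has $p(E)=0$ and $p'(E)=\varepsilon^m$.

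The two laws of a record differ only where all $Z_i=1$. A record can show a value $X_i=1$ only if some but not all of the $X_l$ equal $1$. This requires $W=1$ and some $U_l=1$, so such records have total probability $O(\mu\varepsilon)$. Every other record with all $Z_i=1$ has probability $\gtrsim\mu$ under $\theta$, and its probability changes by at most $p'(X\ne0)=O(\varepsilon^m)$. Hence

$$h(o,o')\lesssim\mu\varepsilon+\varepsilon^{2m}/\mu=2\varepsilon^{m+1/2}.$$

Take $\varepsilon$ to be a small multiple of $D^{2/(2m+1)}$. ∎

Thus $G_2$, with only four measured variables, turns the rule of three into a rule of order $n^{-4/5}$.

## 4 Conclusions

Graphs that share the recovery formula (1) can differ polynomially in the amount of data needed to refute a rival explanation. For simple graphs without latent variables, $n$ incomplete records are worth either order $n$ or order $\sqrt n$ complete ones, and hideouts mark the difference. An admissible deletion order always secures the first rate, and without v-structures it is necessary for that rate. When a hideout is present, a guarantee of order $1/n$ for all unseen events requires an assumption beyond the graph, such as a numerical bound on response probabilities.

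We have not determined the full set of exponents that latent variables can produce. Graphs with edges between mechanisms are covered only by Theorem 3(a).

## 5 Appendix

### 5.1 Proof of Proposition 1

(a) Let $K$ be the number of possible records and $\hat o$ their empirical law. Bounding $h$ by the chi-square distance gives $\mathbb E\,h(\hat o,o)\le K/n$. By Markov's inequality, the set $\{\theta':h(\hat o,o')\le20K/n\}$ contains the true model with probability at least $0.95$. Report the supremum of $p'(E)$ over this set, or $0$ if it is empty.

When the set contains $\theta$, each of its members satisfies $h(o,o')\le80K/n$, by the triangle inequality for $\sqrt h$. If $\theta$ has overlap $c$, then (2) gives $p'(E)\le2p(E)+2h(p,p')\le2p(E)+O(n^{-\alpha})$.

(b) Apply part 2 of Definition 1 with $D=1/(400n)$. The laws of $n$ records under $\theta$ and $\theta'$ are within total variation distance $\sqrt{nD}=0.05$. A valid limit is at least $p'(E)$ with probability at least $0.95$ under $\theta'$, and hence with probability at least $0.9$ under $\theta$. ∎

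### 5.2 Proof of Theorem 3

(a) We replace one factor at a time; see [4] for a related subadditivity property. Fix $j$ and let $A_b=\{B_j=b,\ R_{B_j\cup\{Y_j\}}=0\}$. By admissibility, in every model the law of $Y_j$ given $A_b$ is its law given $B_j=b$.

Apply the identity (4) to $A=A_b$ and $B=A_b\cap\{Y_j=y\}$, with $p(y\mid b)$ in place of $a_i(x)$. Taking the Euclidean norm over $(b,y)$ gives

$$\sum_bo(A_b)\,h\bigl(p(\cdot\mid b),p'(\cdot\mid b)\bigr)\le4h(o,o').$$

Let $p^{(j)}$ take its first $j$ factors $P(Y_l\mid B_l)$ from $p$ and the others from $p'$. Since $o(A_b)\ge c\,p(b)$,

$$h(p^{(j)},p^{(j-1)})=\sum_bp(b)\,h\bigl(p(\cdot\mid b),p'(\cdot\mid b)\bigr)\le\frac4c\,h(o,o').$$

The triangle inequality for $\sqrt h$ finishes the proof.

(b) One direction is (a). For the other we use a recursion on connected components, in the style of [1]. Connectivity refers to the undirected skeleton on $V$, which equals the moral graph because there is no v-structure. Put $N_i=\emptyset$ for $i\in V_o$.

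At each step, take a component $C$ of the variables not yet listed, and list next any $Y\in C$ with $N_Y\cap C=\emptyset$.

*If the procedure gets stuck, there is a hideout.* In this case every $i\in C$ has $N_i\cap C\neq\emptyset$, so $C\subseteq V_m$. The DAG induced on $C$ has a unique source $k$, since a shortest path in $C$ between two sources would contain a v-structure. For each $i\in C$ there is thus a directed path inside $C$ from $k$ to $N_i$, and this path lies in $An(N_i)$. So $(k,C)$ is a hideout, and the exponent is $1/2$ by Theorem 2.

*If the procedure finishes, the order is admissible.* Suppose $Y$ is chosen from $C$. Let $B$ be the set of neighbours of $C$ outside $C$, all of which are already listed. Then $B$ separates $Y$ from its other predecessors. It is also minimal. Indeed, a shortest path through $C$ from $Y$ to any $z\in B$ has no chord and hence no collider, so no set of other predecessors blocks it.

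Each $z\in B$ was chosen from a component containing $C$, so $N_z\cap C=\emptyset$. Thus no mechanism in $R_{B\cup\{Y\}}$ has a parent in $C$. In the moral graph of $V\cup R_{B\cup\{Y\}}$, the set $B$ therefore still separates $C$ from all other nodes. This gives the required d-separation. ∎

### 5.3 Upper Bound in Theorem 4

By Lemma 1(c), it suffices to show that $\delta\lesssim D^{2m/(2m+1)}$.

*Reduction to one event.* Call a value $x$ of $X_{i+1}$ *bad* if $a_i'(x)<c/2$, and let $E_i$ be the event that $X_i$ is bad. By Lemma 1(a), $E_i\subseteq L$ and $p(E_i)\lesssim D$.

On $E_i\setminus E_{i+1}$, the model $\theta'$ reveals the bad value of $X_i$ with probability at least $c/2$. Applying (2) to the event that a bad value of $X_i$ is shown gives

$$p'(E_i\setminus E_{i+1})\lesssim D.\tag{6}$$

Going around the cycle, the probability that some but not all of the $E_i$ occur is $O(D)$. A light cell outside $\bigcup_iE_i$ has $S(v)=\emptyset$, so it has $p'(v)\lesssim D$ by Lemma 2. Hence $\delta\lesssim D+\eta$, where

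$$\eta=\max_z\;p'\Bigl(\bigcap_iE_i\cap\{Z=z\}\Bigr).$$

Fix a maximizing $z$ and put $\mu=p'(Z=z)$.

*Two estimates.* Since $Z$ is fully observed, (2) and (3) show that every event $F$ determined by $Z$ satisfies

$$p'(F\cap L)\lesssim\sqrt{p'(F)D}+D.\tag{7}$$

In particular $\eta\lesssim\sqrt{\mu D}+D$.

Write $P'$ for probability in $\theta'$, including the latent variables. Absorb the private randomness of $X_i$ and $Z_i$ into $U_i$. Then $Z_i$ is a function of $(U_i,W)$ and $X_i$ is a function of $(U_i,Z_{-i})$, where $Z_{-i}=(Z_l)_{l\ne i}$. The variables $W,U_1,\dots,U_m$ remain independent, and $W$ keeps its finite state space.

For a value $y$ of $Z_{-i}$, let $\Phi_i(y)$ be the event, determined by $U_i$, that $X_i$ would be bad if $Z_{-i}=y$. Let $\varphi_i(y)=P'(\Phi_i(y))$. As $U_i$ is independent of $Z_{-i}$, inequality (7) gives $\varphi_i(y)p'(y)\lesssim\sqrt{p'(y)D}+D$. Considering the cases $p'(y)\le D$ and $p'(y)>D$ separately, we obtain

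$$\varphi_i(y)^2\,p'(y)\lesssim D.\tag{8}$$

Abbreviate $\Phi_i=\Phi_i(z_{-i})$ and $\varphi_i=P'(\Phi_i)$. Independence of the $U_i$ gives $\eta\le\prod_i\varphi_i$.

*Bounding $\varphi_i$.* Choose $w$ with $P'(W=w,Z=z)\gtrsim\mu$. Put $\lambda=P'(W=w)$ and $t_l=P'(Z_l=z_l\mid W=w)>0$, so that $\lambda\prod_lt_l\gtrsim\mu$.

Fix $i$ and let $j=i+1$. Choose a value $\zeta$ with $P'(\Phi_i,\,Z_i=\zeta\mid W=w)\gtrsim\varphi_i$, and define

$$B=\Phi_i\cap\{W=w,\ Z_i=\zeta,\ Z_l=z_l\text{ for }l\ne i,j\}.$$

Then $P'(B)\gtrsim\lambda\varphi_i\prod_{l\ne i,j}t_l$, and $B$ is independent of $U_j$. On $B$, the vector $Z_{-j}$ takes a fixed value $y$. Put $\gamma=\varphi_j(y)$. By (8),

$$P'(B)\,\gamma^2\lesssim D.$$

Given $B$, the event $\{Z_j=z_j\}$ has probability $t_j$ and implies $E_i$, while $E_j$ has probability $\gamma$. By (6),

$$P'(B)\,(t_j-\gamma)\lesssim D.$$

One of $\gamma$ and $t_j-\gamma$ is at least $t_j/2$, and $t_j\le1$. In either case $P'(B)\,t_j^2\lesssim D$, and therefore

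$$\varphi_i\,\mu\,\frac{t_{i+1}}{t_i}\lesssim D.$$

*Conclusion.* Multiply these inequalities around the cycle. The factors $t_l$ cancel, leaving $\eta\mu^m\lesssim D^m$. By (7), either $\eta\lesssim D$ or $\mu\gtrsim\eta^2/D$. In the second case $\eta^{2m+1}\lesssim D^{2m}$. In both cases $\delta\lesssim D^{2m/(2m+1)}$. ∎
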